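# Power Spectra Separation from Marginal Statistics: K + 1 Unsynchronized Sensors Resolve K Non-Gaussian Emitters over Generic Multipath Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unsynchronized sensors can estimate the statistics of their own signals, but no statistics across sensors. Existing guarantees for separating power spectra from such data assume flat channels and frequencies at which some emitters are silent. We show that non-Gaussianity can replace both assumptions. Consider $K$ independent, stationary, non-Gaussian emitters with summable cumulants, each circular, real-valued or bounded, in Gaussian noise of known spectrum. For almost every choice of finite impulse response (FIR) channels, the separate laws of $K+1$ single-antenna sensors determine the $K$ power spectra that add up at each sensor. The emitted spectra may overlap everywhere or coincide, and the channel lengths need not be known. For every $K\ge2$, $K$ sensors fail for certain such emitters on an open set of flat channels. Two further results concern generic flat channels. Among models with bounded circular emitters and nonzero gains, two sensors suffice for any number of emitters, even in unknown Gaussian noise. If the spectra and the trispectra are each linearly independent and the noise spectra are known, statistics up to order four suffice with $2K$ sensors, and yield a closed-form solution with $K(K+1)/2$ sensors.**

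***Index Terms*—Spectra separation, asynchronous sensors, identifiability, independent component analysis, higher-order statistics, multipath.**

## I. Introduction

A network that monitors a radio band is more useful if it can attribute the observed power to individual emitters. The cheapest networks consist of single-antenna sensors with no common time origin. Such sensors may even record at different times, as when one receiver visits several sites in a static environment. The most they can learn is the law of each received signal on its own, which we call a *marginal law*.

Fu, Sidiropoulos and Ma [1] showed that separation can be possible in this setting. Over flat channels, the noise-free power spectra at $N$ sensors form a matrix $\boldsymbol G=\boldsymbol B\boldsymbol S$, where $\boldsymbol B$ holds the power gains and $\boldsymbol S$ the $K$ emitted spectra. The factors are identifiable if $\boldsymbol B$ has rank $K$ and each emitter is alone at some frequency. This *local dominance* condition can be relaxed by volume minimization [2], but zeros are still needed. Indeed, if both factors are positive, then $(\boldsymbol B\boldsymbol Q,\boldsymbol Q^{-1}\boldsymbol S)$ is another solution for every $\boldsymbol Q$ near the identity. Multipath lies outside this model, and for $K>N$ the method of [1] synchronizes the sensors.

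Independent component analysis (ICA) exploits non-Gaussianity and needs no zeros. Its identifiability theorems, however, start from the *joint* law of the sensors, for both instantaneous [3]–[5] and convolutive [6] mixtures. The closest results for unpaired observations are those of Sturma *et al.* [7] and Timilsina *et al.* [8]. Both require each separately observed view to have a mixing matrix of full column rank, which for a single antenna means a single emitter. Single-channel ICA [9] needs largely disjoint spectra. One-dimensional marginals also arise in tomography with unknown view angles [10] and in the recovery of mixtures of product measures [11]. To our knowledge, no published result gives the number of scalar marginals needed to separate general non-Gaussian sources.

*Contributions:* We show that this number is $K+1$, for independent stationary sources satisfying two cumulant conditions and for almost every choice of FIR channels (Theorem 1). The higher-order statistics of every received component are then identifiable, and so are the power spectra when the noise spectra are known. For $K\ge2$, the number cannot be lowered in general (Theorem 2). The proof treats filters as formal monomials and rests on a uniqueness lemma for matrices with monomial entries.

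For generic flat channels we prove two more results. Within the class of bounded circular sources with nonzero gains, two sensors determine the law of every received component, for any $K$ (Theorem 3). With linearly independent spectra and trispectra and known noise spectra, fourth-order statistics suffice when $N\ge 2K$, and a closed-form algorithm succeeds when $N\ge K(K+1)/2$ (Theorem 4).

*Notation:* We write $\jmath=\sqrt{-1}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The operators $*$ and $\circ$ are convolution and the entrywise product, and a superscript $*$ is conjugation. A filter $h$ has frequency response $H$. A process $x$ is *circular* if $e^{\jmath\theta}x$ has the law of $x$ for every real $\theta$.

## II. Marginal Statistics-Based Power Spectra Separation

### A. Signal Model

Sensor $n\in\{1,\ldots,N\}$ receives

$$y_n(t)=\sum_{k=1}^K (h_{n,k}*x_k)(t)+v_n(t),\qquad t\in\mathbb Z. \tag{1}$$

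The sources $x_k$ are complex, zero-mean, strictly stationary and mutually independent. The channels $h_{n,k}$ are FIR filters. The noise $v_n$ is zero-mean, stationary and Gaussian, has summable covariances, and is independent of the sources. The model is *flat* if each $h_{n,k}$ is a single tap $a_{n,k}$, and we then put $\boldsymbol B_{n,k}=|a_{n,k}|^2$. The sensors share a sampling rate and a frequency axis. Only the marginal laws of $y_1,\ldots,y_N$ are available.

Our first condition is standard in higher-order spectral analysis [12].

**(A1)** Each source has moments of all orders, and each of its cumulant sequences is absolutely summable when one time index is fixed.

For $p\ge1$, define the torus

$$\Omega_p=\Big\{(\boldsymbol\omega,\boldsymbol\nu)\in\mathbb T^p\times\mathbb T^p:\ \sum_i\omega_i=\sum_i\nu_i\Big\}.$$

Let $\Omega$ be the disjoint union of the $\Omega_p$, and let $\Omega_{\ge2}$ be its part with $p\ge2$. The *balanced polyspectrum* of a process $x$ is the continuous function on $\Omega$ given by

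$$\Psi_x(\boldsymbol\omega,\boldsymbol\nu)=\sum \mathrm{cum}\big(x(t_1),\ldots,x(t_p),x^*(s_1),\ldots,x^*(s_p)\big)\,e^{-\jmath\sum_i(\omega_it_i-\nu_is_i)},$$

where the sum runs over all time indices with $s_p=0$. On $\Omega_1$ it is the power spectrum, and on $\Omega_2$ it is the trispectrum. We write $\Psi_k$ for $\Psi_{x_k}$ and $S_k$ for the power spectrum of $x_k$.

Filtering by $h$ multiplies $\Psi_x$ by

$$\chi_h(\boldsymbol\omega,\boldsymbol\nu)=\prod_{i=1}^pH(\omega_i)H^*(\nu_i).$$

Since cumulants of independent processes add, (1) gives

$$\Psi_{y_n}=\sum_{k=1}^K\chi_{h_{n,k}}\Psi_k+\Psi_{v_n},\qquad \Psi_{v_n}=0\ \text{ on }\Omega_{\ge2}. \tag{2}$$

Non-Gaussianity enters in the following form.

**(A2)** For each $k$, there are infinitely many $p$ such that $\Psi_k$ is not identically zero on $\Omega_p$.

*Proposition 1:* Under (A1), condition (A2) holds for every non-Gaussian source that is circular or real-valued, and for every nonzero bounded source.

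Appendix A gives the proof.

### B. Proposed Approach

A small example shows what the extra sensor provides. Take a flat model whose gain matrix has columns $\boldsymbol b_1=(1,1,1)^T$ and $\boldsymbol b_2=(1,2,3)^T$, with linearly independent spectra and trispectra. The received spectra reveal only the plane spanned by these columns. The trispectra reveal the plane spanned by their entrywise squares, whose normal is $(5,-8,3)^T$. A candidate column $\boldsymbol c=q_1\boldsymbol b_1+q_2\boldsymbol b_2$ must therefore satisfy

$$0=5c_1^2-8c_2^2+3c_3^2=-4q_1q_2.$$

Only multiples of the true columns remain.

The general case is harder. The sources may have proportional statistics at every order, so that no such planes are revealed, and a competing explanation may use filters of any length.

By a *competing model* we mean a model of the form (1), with $L$ sources $x'_l$, channels $h'_{n,l}$ and noises $v'_n$, that has the same marginal laws as the true model. Unless stated otherwise, its sources need only satisfy (A1), and its channels may have any finite length or be zero.

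***Theorem 1:*** Let $N\ge K+1$. Fix source laws satisfying (A1) and (A2), and a nonempty finite set of tap positions for each channel. For Lebesgue-almost every choice of the complex taps, every competing model with $L\le K$ has the following properties.

1. $L=K$, all its channels are nonzero, and there are permutations $\pi_1,\ldots,\pi_N$ such that, for all $n$ and $l$,
$$\chi_{h'_{n,l}}\Psi'_l=\chi_{h_{n,\pi_n(l)}}\Psi_{\pi_n(l)}\qquad\text{on }\Omega_{\ge2}. \tag{3}$$
2. If the two models have the same noise spectra, then also
$$|H'_{n,l}(\omega)|^2S'_l(\omega)=|H_{n,\pi_n(l)}(\omega)|^2S_{\pi_n(l)}(\omega)\qquad\text{for all }\omega. \tag{4}$$

Thus $K$ is the smallest number of sources that explains the data, and every smallest explanation splits each sensor's statistics in the same way. The exceptional set of channels depends on the source laws, but not on the competitor.

The key is the following lemma. In a ring of Laurent polynomials over a field $\Bbbk$, a *term* is an element $c\,\boldsymbol t^{\alpha}$ with $c\in\Bbbk\setminus\{0\}$ and *exponent* $\alpha\in\mathbb Z^d$.

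*Lemma 1:* Let $L\le K<N$. Let $\boldsymbol X$ be an $N\times K$ matrix of terms whose $NK$ exponents are linearly independent. Let $\boldsymbol M$ be an $N\times L$ matrix whose entries are terms or zero. Suppose that

$$\boldsymbol X\mathbf 1=\boldsymbol M\boldsymbol q$$

for a vector $\boldsymbol q$ of rational functions. Then $L=K$, and for each $n$ the list $(M_{n,l}q_l)_l$ is a permutation of $(X_{n,k})_k$.

Lemma 1 is proved in Appendix B, and Theorem 1 in Appendix C.

The permutations may depend on the sensor. This is unavoidable: if $x_1$ and $x_2$ have the same law, exchanging their channels at one sensor changes no marginal. Call two sources *twins* if they have the same balanced polyspectrum on $\Omega_{\ge2}$ after suitable nonzero FIR filtering.

*Corollary 1:* In Theorem 1, suppose that no two sources are twins. Then all $\pi_n$ equal one permutation $\pi$, and $H'_{n,l}/H'_{m,l}$ equals $H_{n,\pi(l)}/H_{m,\pi(l)}$ up to a delay and a constant phase.

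Suppose instead that both models are flat, the noise spectra agree, and no two $S_k$ are proportional. Then the spectra and the columns of $\boldsymbol B$ are determined up to scaling and a common permutation.

The second statement gives the conclusion of [1] without local dominance. The next result shows that the extra sensor is needed, even if every emitter has a sensor close to it.

***Theorem 2:*** Let $K\ge2$ and $N\le K$. There are circular sources satisfying (A1) and (A2), with linearly independent power spectra, and a nonempty open set of flat channels with the following property. Each of these channels admits a flat competing model with the same noise, nonzero gains, and $K$ sources satisfying (A1) and (A2), in which some $S'_l$ is proportional to none of $S_1,\ldots,S_K$.

The construction is in Appendix D.

*Remark 1:* For flat mixtures of i.i.d. sequences in white noise, the marginal laws are just $N$ single-sample distributions. Theorem 1 is then an ICA theorem in which no two sensors are ever observed together.

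### C. The Under-Determined Case

The sources in Theorem 2 are unbounded, whereas transmitters have limited peak amplitude. Under that restriction, the number of sensors need not grow with $K$. Conditions (A1) and (A2) are not imposed in this subsection.

***Theorem 3:*** Let $N\ge2$ and let $K$ be arbitrary. Fix nonzero, bounded, circular sources. For almost every flat channel, the following holds. Consider any flat competing model with $L$ nonzero, bounded, circular sources, nonzero gains and arbitrary Gaussian noise. There are surjections $\pi_n:\{1,\ldots,L\}\to\{1,\ldots,K\}$ such that, for all $n$ and $k$,

$$a_{n,k}x_k\quad\text{has the law of}\quad\sum_{l:\,\pi_n(l)=k}a'_{n,l}x'_l. \tag{5}$$

In particular, $L\ge K$. If $L=K$, the two models have the same component laws, and hence the same component spectra, at every sensor.

The proof, in Appendix E, sorts the zeros of characteristic functions. Zeros of the *joint* characteristic function have been used in overcomplete ICA [13], and [5] gives conditions under which the joint law determines the source laws.

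*Remark 2:* Nonzero gains are needed, since otherwise one private source per sensor would explain the data. For comparison, the synchronized method of [1] handles at most $N^2$ sources, that is, four with two sensors.

## III. Fourth-Order Power Spectra Separation

Theorems 1 and 3 use statistics of unbounded order, and we claim no efficient algorithm under their hypotheses. With more sensors and more diverse sources, order four is enough.

### A. A Coupled Factorization

Consider a flat model satisfying (A1), with known noise spectra, and assume the following.

**(A3)** The $K$ power spectra are linearly independent over $\mathbb R$, and so are the $K$ trispectra.

Choose finite frequency grids on which these independences persist. Let row $n$ of $\boldsymbol G$ hold the noise-free power spectrum of sensor $n$. Let row $n$ of $\boldsymbol C$ hold the real and imaginary parts of its trispectrum. Each sensor computes its own rows, and (2) becomes

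$$\boldsymbol G=\boldsymbol B\boldsymbol S,\qquad \boldsymbol C=(\boldsymbol B\circ\boldsymbol B)\boldsymbol R,\qquad \operatorname{rank}\boldsymbol S=\operatorname{rank}\boldsymbol R=K. \tag{6}$$

***Theorem 4:*** Under these assumptions, the following hold for almost every positive $\boldsymbol B$.

1. If $N\ge2K$, every real factorization $\boldsymbol G=\boldsymbol B'\boldsymbol S'$, $\boldsymbol C=(\boldsymbol B'\circ\boldsymbol B')\boldsymbol R'$ in which $\boldsymbol B'$ has at most $K$ columns equals (6) up to permutation and scaling.
2. If $N\ge K(K+1)/2$, Algorithm 1 returns $\boldsymbol B$ and $\boldsymbol S$, up to permutation and scaling, with probability one.

See Appendix F for the proof.

### B. A Closed-Form Solution

The algorithm linearizes the quadratic constraint in (6) and then diagonalizes a matrix pencil. This device comes from tensor decomposition [14], [15].

> **Algorithm 1: Fourth-Order Power Spectra Separation.**
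>
> **input:** $\boldsymbol G$; $\boldsymbol C$.
> 1. Compute an orthonormal basis $\boldsymbol U$ of the range of $\boldsymbol G$, and the projector $\boldsymbol P$ onto the orthogonal complement of the range of $\boldsymbol C$.
> 2. Compute the space $\mathcal S$ of symmetric $K\times K$ matrices $\boldsymbol W$ with $\boldsymbol P\,\mathrm{diag}(\boldsymbol U\boldsymbol W\boldsymbol U^T)=\mathbf 0$.
> 3. Project two independent standard Gaussian matrices onto $\mathcal S$ to obtain $\boldsymbol W_1,\boldsymbol W_2$.
> 4. Let $\widehat{\boldsymbol Q}$ hold the eigenvectors of $\boldsymbol W_1\boldsymbol W_2^{-1}$.
> 5. Set $\widehat{\boldsymbol B}=\boldsymbol U\widehat{\boldsymbol Q}$, scale its columns to sum to one, and set $\widehat{\boldsymbol S}=\widehat{\boldsymbol B}^\dagger\boldsymbol G$.
>
> **output:** $\widehat{\boldsymbol B}$; $\widehat{\boldsymbol S}$.

*Remark 3:* With perturbed data, the three $K$-dimensional spaces in Steps 1 and 2 can be taken from singular value decompositions. Every step is then smooth near the exact data, up to the choice of bases. A small input error $\epsilon$ therefore gives an output error $O(\epsilon)$, with a constant depending on the instance and on the random draw.

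## IV. Conclusion

Marginal laws contain enough information to separate non-Gaussian emitters whose spectra overlap completely. Under (A1) and (A2), with known noise spectra, $K+1$ unsynchronized sensors suffice over almost every FIR channel, and for $K\ge2$ fewer sensors do not suffice in general. Over generic flat channels, two sensors suffice among bounded circular models with nonzero gains. Efficient estimation with these minimal numbers of sensors remains open, as does a multipath version of Theorem 3.

## Appendix A: Proof of Proposition 1

We use two classical facts. A real random variable with all moments and only finitely many nonzero cumulants is Gaussian (Marcinkiewicz [16]). Independent summands of a Gaussian variable are Gaussian (Cramér; see [4]).

Suppose that $\Psi_x$ vanishes on $\Omega_p$ for all large $p$. If $x$ is circular, its unbalanced cumulants vanish too. Every real linear form in finitely many samples is then Gaussian, so $x$ is Gaussian. If $x$ is real, the same argument applies to $x-\tilde x$, where $\tilde x$ is an independent copy, and Cramér's theorem shows that $x$ is Gaussian.

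If $x$ is bounded, consider

$$F(r)=\frac1{2\pi}\int_0^{2\pi}\log \mathrm E\exp\big(r\,\mathrm{Re}(e^{\jmath\theta}x(0))\big)\,d\theta.$$

This function is even, real-analytic on $\mathbb R$, and $O(|r|)$. Its coefficient of $r^{2p}$ is a positive multiple of the balanced cumulant of $x(0)$ of order $2p$. Hence $F$ is an even polynomial of at most linear growth, and so is constant. The case $p=1$ gives $x=0$. ∎

## Appendix B: Proof of Lemma 1

*Step 1: A minimal dependency.* No entry of $\boldsymbol X\mathbf 1$ is zero, so no row of $\boldsymbol M$ is zero. Since $N>L$, there is a minimal linearly dependent set $\mathcal C$ of rows. Write $|\mathcal C|=r+1$, where $1\le r\le L$.

The submatrix on these rows has rank $r$. Let $\boldsymbol M^0$ consist of $r$ of its columns that span its range, and let $\boldsymbol w$ be the vector of signed maximal minors of $\boldsymbol M^0$. Then $\boldsymbol w$ spans the left kernel. By minimality, it has no zero entry. If $\boldsymbol z$ is the restriction of $\boldsymbol X\mathbf 1$ to $\mathcal C$, then $\boldsymbol w^T\boldsymbol z=0$.

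The bipartite graph of the nonzero entries of $\boldsymbol M^0$ is connected. Otherwise, restricting $\boldsymbol w$ to one component would give a smaller dependency. Choose a spanning tree, which has $2r$ edges. Multiply rows and columns by monomials so that every tree entry has exponent zero. Apply the same row scalings to $\boldsymbol z$ and recompute $\boldsymbol w$. Let $\rho_n$ be the exponent used for row $n$.

Let $\Gamma\subseteq\mathbb Q^d$ be the span of the exponents of the remaining nonzero entries. Then

$$\dim\Gamma\le r(r+1)-2r=r(r-1), \tag{7}$$

and all exponents in $\boldsymbol w$ lie in $\Gamma$. Group the terms of $\boldsymbol z$ by the cosets $\beta_1+\Gamma,\ldots,\beta_m+\Gamma$ that contain their exponents. This gives

$$\boldsymbol z=\boldsymbol z_1+\cdots+\boldsymbol z_m,\qquad \boldsymbol z_j\ne\mathbf 0,\qquad \boldsymbol w^T\boldsymbol z_j=0,$$

because terms from different cosets cannot cancel.

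*Step 2: The $\boldsymbol z_j$ are linearly independent.* Up to row scaling, the nonzero entries of $[\boldsymbol z_1,\ldots,\boldsymbol z_m]$ are sums over disjoint sets of the $X_{n,k}$. These sums are algebraically independent over $\Bbbk$. Consequently, a set of columns is independent whenever it can be matched to distinct rows along nonzero entries.

Suppose that $J$ is a minimal dependent set of columns. By Hall's marriage theorem, some subset of $J$ is supported on fewer rows than it has columns. That subset is dependent, so it equals $J$. Thus the columns in $J$ have rank $|J|-1\ge1$ and are supported on at most $|J|-1$ rows. Their span contains a unit vector $\boldsymbol e_n$, which forces $w_n=0$. This is a contradiction.

Since the $\boldsymbol z_j$ lie in the $r$-dimensional kernel of $\boldsymbol w^T$, we obtain $m\le r$.

*Step 3: Counting exponents.* For $n\in\mathcal C$, the exponent of $X_{n,k}$ lies in $\beta_j-\rho_n+\Gamma$ for some $j$. The differences $\beta_j-\rho_n$ span a space of dimension at most $m+r$. Independence of the exponents and (7) give

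$$(r+1)K\le\dim\Gamma+m+r\le r(r+1).$$

As $r\le L\le K$, equality holds throughout:

$$r=L=m=K,\qquad\dim\Gamma=K(K-1).$$

In particular, $\boldsymbol M^0$ uses all columns of $\boldsymbol M$, it has no zero entry, and its exponents off the tree are independent.

Now multiply each row and each column of $\boldsymbol M^0$ by a new indeterminate, and update $\boldsymbol w$ and the $\boldsymbol z_j$ accordingly. The exponents $\mu_{n,l}$ of all $K(K+1)$ entries become independent. Indeed, the coefficients of a linear relation must vanish off the tree and have zero row and column sums. Removing leaves one at a time shows that they all vanish. Number the rows $1,\ldots,K+1$.

*Step 4: The sparsest solutions.* We claim that a nonzero Laurent polynomial vector $\boldsymbol u$ with $\boldsymbol w^T\boldsymbol u=0$ has at least $K+1$ terms in total, with equality only if $\boldsymbol u$ is a term times a column of $\boldsymbol M^0$.

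The minor $w_n$ has $K!$ distinct exponents. They form the set

$$V_n=\Big\{\sum_{i\ne n}\mu_{i,\sigma(i)}\Big\},$$

where $\sigma$ ranges over the bijections from the rows other than $n$ to the columns. To a term of $u_n$ with exponent $\alpha$, attach the *tile* $\alpha+V_n$. Because $\boldsymbol w^T\boldsymbol u=0$, every point of a tile belongs to the tile of another term.

Suppose that the tiles of two distinct terms $(n,\alpha)$ and $(n',\alpha')$ meet. Then

$$\alpha'-\alpha=v-v',\qquad v\in V_n,\quad v'\in V_{n'}. \tag{8}$$

In the basis $\{\mu_{i,l}\}$, the vectors $v$ and $v'$ are distinct zero-one vectors with $K$ ones each. So $\alpha'-\alpha$ has $e\ge1$ coordinates equal to $+1$, and every $v$ solving (8) contains them. The two tiles therefore share at most $(K-e)!\le(K-1)!$ points. Covering one tile takes at least $K$ others, which proves the lower bound.

Suppose that there are exactly $K+1$ terms. Then any two tiles share exactly $(K-1)!$ points.

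If $K\ne2$, this forces $e=1$. Both $v$ and $v'$ use every column once, and they omit rows $n$ and $n'$, respectively. Hence $n\ne n'$ and

$$\alpha'-\alpha=\mu_{n',l}-\mu_{n,l}$$

for some $l=l(n,n')$. Each row thus has exactly one term, with exponent $\alpha_n$, say. Summing the displayed identity around three rows $1,n,n'$ and inspecting the coordinates of row 1 gives $l(1,n)=l(1,n')$. So, for one $l$, the difference $\alpha_n-\mu_{n,l}$ does not depend on $n$.

If $K=2$, put $\delta_i=\mu_{i,1}-\mu_{i,2}$. A tile from row 1, 2 or 3 is a pair of points whose difference is, up to sign,

$$d_1=\delta_2-\delta_3,\qquad d_2=\delta_3-\delta_1,\qquad d_3=\delta_1-\delta_2,$$

respectively. The three tiles meet pairwise in one point, and every point is shared, so they are the sides of a triangle. Every linear relation among the $d_n$ is a multiple of $d_1+d_2+d_3=0$. Hence each row occurs once, and up to translation there are only two such triangles. The two columns of $\boldsymbol M^0$ realize both, since $\delta_i$ depends on $i$. Again $\alpha_n-\mu_{n,l}$ is constant for one $l$.

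In either case, subtracting a suitable term times column $l$ from $\boldsymbol u$ leaves a solution with at most $K$ terms. That solution is zero, which proves the claim.

*Step 5: Conclusion.* The $K$ vectors $\boldsymbol z_j$ have $K(K+1)$ terms in total. By Step 4, each is a term times a column of $\boldsymbol M^0$. By Step 2, these columns are distinct. Since $\boldsymbol M^0$ has full column rank, undoing the scalings shows that every $q_l$ is a term.

Now let $n$ be any of the $N$ rows. In the identity $\sum_lM_{n,l}q_l=\sum_kX_{n,k}$, the left side is a sum of at most $K$ terms, and the right side has $K$ distinct exponents. The two lists must coincide. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

Let $\mathcal G$ be the multiplicative group of nonzero rational functions of $z=e^{\jmath\omega}$, modulo the functions $e^{\jmath\theta}z^d$ with $\theta\in\mathbb R$ and $d\in\mathbb Z$. This group is torsion-free: if a positive power of a rational function has that form, so does the function.

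Write $[h]\in\mathcal G$ for the class of a nonzero FIR filter. The function $\chi_h$ depends only on $[h]$. More generally, $\chi_\gamma(\tau)$ is defined for $\gamma\in\mathcal G$ whenever no coordinate of $\tau\in\Omega$ is a pole of $\gamma$, and it is multiplicative in $\gamma$.

The following lemma is an analogue, for filters, of Marcinkiewicz's theorem on identically distributed linear forms [16].

*Lemma 2:* If $[h_1],\ldots,[h_m]$ are distinct and source $k$ satisfies (A1) and (A2), then the functions $\chi_{h_i}\Psi_k$ are linearly independent on $\Omega_{\ge2}$.

*Proof:* Concatenation of frequency lists makes $\Omega$ a semigroup, on which each $\chi_{h_i}$ is multiplicative and not identically zero.

These functions are distinct. Suppose $\chi_{h_i}=\chi_{h_j}$ and put $\varrho=H_i/H_j$. From $\Omega_1$ we get $|\varrho|=1$ on the circle, so $\varrho$ is continuous there. From $\Omega_2$ we get

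$$\varrho(\omega)\varrho(\omega')=\varrho(\omega+\omega')\varrho(0).$$

Hence $\varrho(\omega)=\varrho(0)e^{\jmath d\omega}$ and $[h_i]=[h_j]$.

By Dedekind's argument, the $\chi_{h_i}$ are linearly independent on $\Omega$. Indeed, take a shortest relation $\sum_ic_i\chi_{h_i}=0$, numbered so that $c_1c_2\ne0$, and a point $\tau$ with $\chi_{h_1}(\tau)\ne\chi_{h_2}(\tau)$. Then $\sum_ic_i(\chi_{h_i}(\tau)-\chi_{h_1}(\tau))\chi_{h_i}=0$ is a shorter nontrivial relation.

Now suppose that $f\Psi_k=0$ on $\Omega_{\ge2}$, where $f=\sum_ic_i\chi_{h_i}$. For infinitely many $p$, the trigonometric polynomial $f$ vanishes on a nonempty open subset of $\Omega_p$, and hence on all of $\Omega_p$.

Choose $\omega_0$ such that all $b_i=|H_i(\omega_0)|^2$ are positive. Appending $s$ copies of $(\omega_0,\omega_0)$ to any $\tau\in\Omega$ shows that

$$\sum_ic_i\chi_{h_i}(\tau)\,b_i^s=0$$

for infinitely many $s$. After equal bases are merged, every coefficient must vanish, since otherwise the largest remaining base would dominate. The equation therefore also holds at $s=0$. Thus $f=0$ on $\Omega$, and all $c_i$ vanish. ∎

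*Step 1: Replacing sources by scalars.* Let $\mathcal R$ be the ring of formal rational linear combinations of classes of nonzero FIR filters, and put $[0]=0$ in $\mathcal R$. Finitely generated subgroups of $\mathcal G$ are free abelian, so $\mathcal R$ is an integral domain. Let $\mathbb F$ be its fraction field.

The continuous functions on $\Omega_{\ge2}$ form an $\mathcal R$-module $\mathcal M$, in which $[h]$ acts as multiplication by $\chi_h$. By Lemma 2, no nonzero element of $\mathcal R$ annihilates $\Psi_k$. So each $\Psi_k$ has a nonzero image in the vector space $\mathbb F\otimes_{\mathcal R}\mathcal M$. As $\mathbb F$ is infinite, this space has a linear functional $\ell$ such that

$$\kappa_k:=\ell(\Psi_k)\ne0,\qquad k=1,\ldots,K.$$

Write each $\kappa_k$ as a fraction. Only finitely many classes appear in these fractions. Let $\mathcal G_0$ consist of the elements of $\mathcal G$ that have a positive power in the subgroup those classes generate. Roots are unique in $\mathcal G$, so $\mathcal G_0$ is a countable subgroup. Moreover, $\mathcal G/\mathcal G_0$ is torsion-free. These choices depend only on the true sources.

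*Step 2: The exceptional channels.* Choose a countable dense set $\mathcal T\subset\Omega$ whose coordinates avoid the zeros and poles of all elements of $\mathcal G_0$. Let $\mathbb E\subset\mathbb C$ be the countable field generated by all $\Psi_k(\tau)$ and $\chi_\gamma(\tau)$, with $\tau\in\mathcal T$ and $\gamma\in\mathcal G_0$. We impose the following condition.

**(G)** For each $\tau\in\mathcal T$, the $NK$ numbers $\chi_{h_{n,k}}(\tau)$ are algebraically independent over $\mathbb E$.

Condition (G) holds almost everywhere. Fix $\tau\in\mathcal T\cap\Omega_p$ and a nonzero polynomial over $\mathbb E$. Substituting the $\chi_{h_{n,k}}(\tau)$ gives a polynomial in the real and imaginary parts of the taps. It is nonzero, because single-tap channels give the values $|a_{n,k}|^{2p}$, which fill the positive orthant. Its zero set is null, and there are only countably many such sets.

Under (G), a product $\prod[h_{n,k}]^{e_{n,k}}$ with integer exponents lies in $\mathcal G_0$ only if every $e_{n,k}$ is zero. This follows by evaluating $\chi$ at any point of $\mathcal T$.

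*Step 3: The form of the competing channels.* Assume (G), and take a competing model with $L\le K$. Equate the two versions of (2) on $\Omega_{\ge2}$ and apply $\ell$. With $q_l=\ell(\Psi'_l)$, this gives

$$\sum_{k=1}^K\kappa_k[h_{n,k}]=\sum_{l=1}^Lq_l[h'_{n,l}],\qquad n=1,\ldots,N. \tag{9}$$

Let $\mathcal G_1$ be a finitely generated subgroup containing all classes in (9), including those in the $\kappa_k$ and $q_l$. The quotient $\mathcal G_1/(\mathcal G_1\cap\mathcal G_0)$ is finitely generated and torsion-free, so

$$\mathcal G_1\cong(\mathcal G_1\cap\mathcal G_0)\times\mathbb Z^d.$$

Let $\Bbbk$ be the fraction field of the rational group ring of the first factor. Then (9) is an identity in $\Bbbk(t_1,\ldots,t_d)$. Every element of $\mathcal G_1$ is a term, and each $\kappa_k$ is a nonzero element of $\Bbbk$. By Step 2, the exponents of the $[h_{n,k}]$ are independent.

Lemma 1 now gives $L=K$ and permutations $\pi_n$ with

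$$q_l[h'_{n,l}]=\kappa_{\pi_n(l)}[h_{n,\pi_n(l)}].$$

In particular, $h'_{n,l}\ne0$. Put $s_l=[h'_{1,l}]/[h_{1,\pi_1(l)}]$. Comparing exponents yields

$$[h'_{n,l}]=s_l\,\gamma_{n,l}\,[h_{n,\pi_n(l)}],\qquad\gamma_{n,l}\in\mathcal G_0. \tag{10}$$

*Step 4: Recovering the statistics.* The functional $\ell$ discards information, so we return to (2). Fix $\tau\in\mathcal T\cap\Omega_{\ge2}$. If the noise spectra agree, $\tau$ may be any point of $\mathcal T$. Define

$$Z_{n,l}=\chi_{\gamma_{n,l}}(\tau)\chi_{h_{n,\pi_n(l)}}(\tau),\qquad
\theta_{n,l}=\frac{\Psi_{\pi_n(l)}(\tau)}{\chi_{\gamma_{n,l}}(\tau)},\qquad
\lambda_l=\chi_{s_l}(\tau)\Psi'_l(\tau).$$

By (G) and the choice of $\mathcal T$, no denominator vanishes. The $\theta_{n,l}$ lie in $\mathbb E$, and the $Z_{n,l}$ are algebraically independent over $\mathbb E$. Equations (2) and (10) give

$$\sum_l\theta_{n,l}Z_{n,l}=\sum_l\lambda_lZ_{n,l},\qquad n=1,\ldots,N. \tag{11}$$

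Append the left side of (11) to $\boldsymbol Z$ as an extra column. Every minor of order $K+1$ vanishes. By algebraic independence, it vanishes as a polynomial in the $Z_{n,l}$.

In such a minor, consider a monomial that uses column $l$ in rows $n$ and $n'$, and each other column of $\boldsymbol Z$ once. Its coefficient is $\pm(\theta_{n,l}-\theta_{n',l})$. Thus $\theta_{n,l}$ does not depend on $n$. Since $\boldsymbol Z$ has full column rank, (11) gives $\lambda_l=\theta_{n,l}$.

Multiplying by $Z_{n,l}$ proves (3), or (4), at $\tau$. Density of $\mathcal T$ and continuity complete the proof of Theorem 1. ∎

*Proof of Corollary 1:* Applying (3) at sensors $n$ and $m$ gives

$$\chi_{h'_{m,l}*h_{n,\pi_n(l)}}\Psi_{\pi_n(l)}=\chi_{h'_{n,l}*h_{m,\pi_m(l)}}\Psi_{\pi_m(l)}\qquad\text{on }\Omega_{\ge2}.$$

Without twins, $\pi_n(l)=\pi_m(l)$. Lemma 2 then shows that the two filters have the same class.

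In the flat case, (4) makes $S'_l$ proportional to $S_{\pi_n(l)}$ for every $n$. So $\pi_n$ does not depend on $n$, and (4) also gives the proportionality of the gain columns. ∎

## Appendix D: Proof of Theorem 2

It suffices to treat $N=K$, since sensors can be deleted afterwards.

Put $f(s)=s^{-1/2}e^{-s}$. Consider the Banach space of continuous real functions on $(0,\infty)$ with finite norm $\|g\|=\sup|g|/f$. For positive $g$ in this space, there is a nonnegative, nonconstant, infinitely divisible variable $V$, with all moments finite, such that

$$\mathrm E\,e^{-\lambda V}=\exp\Big(-\int_0^\infty(1-e^{-\lambda s})\,g(s)\frac{ds}{s}\Big).$$

Let $P_g$ be the law of $\sqrt V\,w$, where $w\sim\mathcal{CN}(0,1)$ is independent of $V$. This law is circular and non-Gaussian. Adding independent variables with such laws adds their functions $g$. Multiplication by $a\neq0$ replaces $g$ by $D_bg(s)=g(s/b)$, where $b=|a|^2$. For $0<b\le1$,

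$$\|D_b\|\le\sup_{s>0}\frac{f(s/b)}{f(s)}=\sqrt b.$$

Let $\mathcal U$ be the set of $K\times K$ matrices with unit diagonal and other entries in $(0,1/(36K^2))$. For $\boldsymbol B\in\mathcal U$, define an operator on $K$-tuples of functions by

$$(\mathcal D_{\boldsymbol B}\boldsymbol g)_n=\sum_kD_{\boldsymbol B_{n,k}}g_k.$$

In the maximum norm, $\|\mathcal D_{\boldsymbol B}-I\|\le1/6$. For any other $\boldsymbol B'\in\mathcal U$, the Neumann series therefore gives

$$\|\mathcal D_{\boldsymbol B'}^{-1}\mathcal D_{\boldsymbol B}-I\|\le\tfrac65\cdot\tfrac13=\tfrac25. \tag{12}$$

For $j=1,\ldots,K$, let $\boldsymbol g^{(j)}$ have $j$th entry $2f$ and all other entries $f$. Put $\boldsymbol g'^{(j)}=\mathcal D_{\boldsymbol B'}^{-1}\mathcal D_{\boldsymbol B}\boldsymbol g^{(j)}$. By (12), every entry of $\boldsymbol g'^{(j)}$ is at least $f/5$.

Take independent i.i.d. sequences $\xi_{k,j}$ with laws $P_{g_k^{(j)}}$, and set

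$$x_k(t)=\sum_{j=1}^K\big(\xi_{k,j}(t)+\xi_{k,j}(t-j)\big).$$

Define $x'_k$ in the same way from the $\boldsymbol g'^{(j)}$. All these sources satisfy (A1), and by Proposition 1 they satisfy (A2). Since $\mathcal D_{\boldsymbol B'}\boldsymbol g'^{(j)}=\mathcal D_{\boldsymbol B}\boldsymbol g^{(j)}$ for each $j$, the two models have the same marginal laws.

The $S_k$ are obtained from the independent functions $2+2\cos(j\omega)$ by a positive multiple of the invertible matrix $\boldsymbol I+\mathbf 1\mathbf 1^T$. They are therefore independent. The competing spectra are $\boldsymbol S'=\boldsymbol T\boldsymbol S$, with $\boldsymbol T=\boldsymbol B'^{-1}\boldsymbol B$.

As in (12), $\|\boldsymbol T-\boldsymbol I\|_\infty\le2/5$, so the diagonal entries of $\boldsymbol T$ are nonzero. The matrix $\boldsymbol T$ is not diagonal, because $\boldsymbol B\ne\boldsymbol B'$ and both have unit diagonal. Hence some $S'_l$ involves at least two of the $S_k$ and is proportional to none.

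Finally, scaling the rows of $\boldsymbol B$ and $\boldsymbol B'$ by the same positive numbers preserves the equality of marginals, and channel phases are irrelevant by circularity. The channels obtained in this way form an open set. ∎

## Appendix E: Proof of Theorem 3

Let $u$ range over the finitely supported sequences with values in $\mathbb Q+\jmath\mathbb Q$. Define

$$\phi_{k,u}(\lambda)=\mathrm E\exp\Big(\jmath\lambda\,\mathrm{Re}\sum_tu^*(t)x_k(t)\Big),$$

and define $\phi'_{l,u}$ likewise. These are even entire functions of exponential type, equal to one at the origin. By Hadamard's factorization theorem, each equals $\prod(1-\lambda^2/\zeta^2)$ over its pairs of zeros $\pm\zeta$, counted with multiplicity. It is thus determined by its zeros. In particular, each nonzero source has a zero for some $u$.

Let $\Theta$ be the countable multiplicative group generated by the moduli of the zeros of all $\phi_{k,u}$. Put $g_{n,k}=|a_{n,k}|$ and $g'_{n,l}=|a'_{n,l}|$. For almost every channel, the $g_{n,k}$ are positive and no nontrivial product of their integer powers lies in $\Theta$. Fix such a channel.

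Gaussian characteristic functions have no complex zeros. By circularity and equality of the marginals, the functions

$$\prod_k\phi_{k,u}(g_{n,k}\lambda)\qquad\text{and}\qquad\prod_l\phi'_{l,u}(g'_{n,l}\lambda) \tag{13}$$

therefore have the same zeros, with the same multiplicities.

Let $\zeta'$ be a zero of $\phi'_{l,u}$. For each $n$, there is an index $k_n$ with

$$|\zeta'|/g'_{n,l}\in\Theta/g_{n,k_n}.$$

This index is unique, because the $K$ cosets are disjoint. For $m\ne n$, division gives

$$g'_{n,l}/g'_{m,l}\in\Theta\,g_{n,k_n}/g_{m,k_m}.$$

The $K^2$ possible cosets on the right are also disjoint. The left side depends on neither $u$ nor $\zeta'$, so $k_n$ depends only on $n$ and $l$. Call it $\pi_n(l)$.

Selecting the zeros in (13) whose moduli lie in $\Theta/g_{n,k}$ now gives

$$\phi_{k,u}(g_{n,k}\lambda)=\prod_{l:\,\pi_n(l)=k}\phi'_{l,u}(g'_{n,l}\lambda).$$

Set $\lambda=1$. By continuity in $u$, all finite-dimensional characteristic functions agree, which proves (5). Since $x_k\ne0$, the set $\pi_n^{-1}(k)$ is nonempty. ∎

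## Appendix F: Proof of Theorem 4

In both parts, $N\ge K$. For almost every $\boldsymbol B$, the matrices $\boldsymbol B$ and $\boldsymbol B\circ\boldsymbol B$ have rank $K$. By (6), their ranges are those of $\boldsymbol G$ and $\boldsymbol C$.

*Part 1.* Comparing ranges shows that $\boldsymbol B'$ has $K$ independent columns. Each has the form $\boldsymbol B\boldsymbol q$, with

$$(\boldsymbol B\boldsymbol q)\circ(\boldsymbol B\boldsymbol q)=(\boldsymbol B\circ\boldsymbol B)\boldsymbol\lambda$$

for some $\boldsymbol\lambda$. If $\boldsymbol q$ has two nonzero entries, then every row of $\boldsymbol B$ is a zero of the nonzero polynomial

$$(\boldsymbol q^T\boldsymbol t)^2-\sum_k\lambda_kt_k^2.$$

After one nonzero entry of $\boldsymbol q$ is scaled to one, these polynomials depend on $2K-1$ parameters. The matrices $\boldsymbol B$ admitting such a polynomial form a semialgebraic set of dimension at most

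$$2K-1+N(K-1)<NK.$$

Outside this null set, each column of $\boldsymbol B'$ is a multiple of a column of $\boldsymbol B$. Full column rank then determines the other factors.

*Part 2.* The $K(K+1)/2$ quadratic monomials are linearly independent functions. So, for almost every $\boldsymbol B$ with $N\ge K(K+1)/2$, the vectors $\boldsymbol b_k\circ\boldsymbol b_l$ with $k\le l$ are independent.

Write $\boldsymbol B=\boldsymbol U\boldsymbol Q$, and write a symmetric matrix as $\boldsymbol W=\boldsymbol Q\boldsymbol D\boldsymbol Q^T$. Then

$$\mathrm{diag}(\boldsymbol U\boldsymbol W\boldsymbol U^T)=\sum_{k,l}D_{k,l}\,\boldsymbol b_k\circ\boldsymbol b_l.$$

This vector lies in the range of $\boldsymbol B\circ\boldsymbol B$ exactly when $\boldsymbol D$ is diagonal. Hence

$$\boldsymbol W_1\boldsymbol W_2^{-1}=\boldsymbol Q\boldsymbol D_1\boldsymbol D_2^{-1}\boldsymbol Q^{-1},$$

where the entries of the diagonal matrices $\boldsymbol D_1,\boldsymbol D_2$ have a joint density. With probability one, the inverse exists and the eigenvalues are distinct. The eigenvectors are then the columns of $\boldsymbol Q$ up to order and scale, and Step 5 returns $\boldsymbol B$ and $\boldsymbol S$. ∎
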